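# An Isoperimetric Inequality for Boundary Local Time and the Slowest-Clearing Prismatic Synaptic Cleft of Given Perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first prove an isoperimetric inequality for the distribution of the boundary local time of reflected Brownian motion. Among all bounded Lipschitz domains of given mean width in $\mathbb R^n$, $n\ge2$, and all starting points, the local time at every positive time is stochastically smallest for the ball started at its center, and no other choice has the same law. In the plane, the perimeter can be prescribed instead, while no disc determined by the area alone gives such a bound. We then apply the inequality to synaptic communication. The channel impulse response derived by Oncu et al. for a cylindrical cleft with central release is, at every time, the maximum over all release sites and all prismatic clefts with the same perimeter, height and spatially uniform rate constants. This yields a clean-up guarantee for all such clefts that has a sharp exponent and remains valid when receptors saturate.

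**Index Terms.** Diffusive synaptic communications, channel impulse response, boundary local time, isoperimetric inequality, Robin boundary condition.

## I. Introduction

In molecular communications via diffusion, the channel impulse response (CIR) determines both the useful signal and the inter-symbol interference (ISI). Its tail tells a transmitter how long to wait for a clean channel. Explicit CIRs, however, are essentially limited to shapes in which the diffusion equation separates.

The synaptic cleft is a case in point. Lotter et al. [1] solved a cuboid cleft with reversible receptor binding, pre-synaptic re-uptake and glial uptake. Oncu et al. [2] solved a cylindrical cleft, added degradation, and approximated the long-time decay rate $\lambda_{\rm decay}$. A real cleft has an irregular outline, and release can occur anywhere in it. We ask whether the explicit formulas guarantee anything about such a cleft.

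The outline affects the CIR only through the boundary local time $\ell_t$, which measures the accumulated contact of a molecule with the glial wall [3]. Earlier isoperimetric results describe particular statistics of $\ell_t$:

- At fixed volume, the ball started at its center maximizes $\mathbb P(\ell_t=0)$, by the rearrangement inequality of [4].
- For $\beta>0$ and fixed volume, the ball minimizes the decay rate of $\mathbb E e^{-\beta\ell_t}$ as $t\to\infty$ [5], [6]. Its center also maximizes the time integral of this expectation. This was proved in the plane in [7], and recently in all dimensions in [8], [9].
- For $\beta<0$ and fixed perimeter, the ball minimizes the growth rate of $\mathbb E e^{-\beta\ell_t}$. This was proved in the plane in [10], and recently in all dimensions in [11]. It fails at fixed volume [12].

None of these results gives a sharp bound on the CIR of a partially absorbing cleft at a given time. To our knowledge, no sharp isoperimetric comparison of the distribution of $\ell_t$ was known. Our contributions are as follows.

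- We show that, at fixed mean width, the ball started at its center maximizes $\mathbb P(\ell_t\le l)$ for all $t$ and $l$ simultaneously, and we identify the equality case (Theorem 1). The result also covers convex decreasing events for the whole path of $\ell$, and oblique or history-dependent reflection.
- We deduce that the CIR of [2] is the exact upper envelope for homogeneous prismatic clefts of given perimeter (Theorem 2). The cylinder remains extremal for every law of the uptake threshold in the encounter-based model of [3].
- We turn $\lambda_{\rm decay}$ into a finite-time clean-up guarantee with an explicit prefactor, valid for all these shapes and under receptor saturation (Theorem 3).
- We show that the radius in Theorem 1 cannot be reduced, even for planar domains of arbitrarily small area (Proposition 1).

For the particular quantities treated in [4]–[9] and [11], those works use a comparison ball that is at most as large as ours, and we do not improve them. What is new here is the comparison of the whole distribution, at every time and from every point.

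Our proof treats reflection as a control that consumes fuel, as in finite-fuel control problems [13]. An average of reflected motions is generally not a normally reflected motion, but it is still a controlled one, and it needs no more than the average fuel. We can therefore average copies driven by a common noise, an idea of Borell [14], which we use in Lehec's form [15] based on Föllmer's entropy formula [16]. Averaging over rotations goes back to Hadwiger (see [17]) and was applied to elliptic Dirichlet problems by Salani [18]. The supremal convolutions in [8], [9] are an elliptic counterpart of paying for displacements.

## II. System Model

We use the mechanisms of [2] in a cleft of general cross-section, and describe them for one molecule. Different molecules are independent, except in (VI).

*(I) Geometry:* The cleft is $\Omega\times(0,L)$, where $\Omega\subset\mathbb R^2$ is a bounded, connected Lipschitz domain. It may be non-convex and may have holes. The pre-synapse is at $z=0$, the post-synapse is at $z=L$, and glial cells cover $\partial\Omega\times(0,L)$. The molecule is released at $(x,0)$, with $x\in\overline\Omega$.

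*(II) Free diffusion:* Let $a$ denote the *free time*, that is, the time spent unbound. The lateral and axial positions are independent reflected Brownian motions,
$$
X_a=x+\sqrt{2D}\,B_a-\int_0^a\nu(X_s)\,d\ell_s,\qquad z_a=\sqrt{2D}\,B'_a+\ell^{\rm pre}_a-\ell^{\rm post}_a. \tag{1}
$$
Here $\nu$ is the outer unit normal. The continuous nondecreasing processes $\ell$, $\ell^{\rm pre}$ and $\ell^{\rm post}$ start at zero and grow only when $X\in\partial\Omega$, $z=0$ and $z=L$, respectively. The representation of $X$ in (1) holds in bounded Lipschitz domains of any dimension, from every starting point [19], [20].

*(III) Degradation and re-uptake:* These remove the molecule at a free time $\zeta'$, with hazard $k_D\,da+(k_R/D)\,d\ell^{\rm pre}_a$.

*(IV) Binding and unbinding:* Bindings form a Poisson process with intensity $(k_F/D)\,d\ell^{\rm post}_a$. Each binding stops the free-time clock for an independent exponential dwell time of rate $k_B$. We write $a(t)$ for the free time elapsed at real time $t$, computed as if the molecule were never removed.

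*(V) Glial uptake:* The molecule carries an independent threshold $\Theta\ge0$ and is taken up at the free time $\zeta=\inf\{a:\ell_a>\Theta\}$. If $\Theta$ is exponential with mean $D/k_G$, this is the Robin condition $-D\partial_\nu P=k_GP$ used in [1], [2]. Other laws describe uptake that depends on the number of earlier encounters [3].

*(VI) Saturation (only in Theorem 3):* Any binding in (IV) may be refused or shortened, by an arbitrary rule that may depend on all molecules. Examples are refusal by an occupied receptor and refusal outside a post-synaptic density. In this case $k_F$ is an upper bound for the local binding rate.

Under (I)–(V), the molecule is present at time $t$ if $a(t)\le\min(\zeta,\zeta')$. The CIR, denoted by $\mathrm{CIR}_{\Omega,x}(t)$, is the probability that it is present and bound. For a disc of radius $R_S$ and release at distance $r_0$ from its center, we write $\mathrm{CIR}_{R_S,r_0}(t)$. For exponential $\Theta$, this is the function computed in [2].

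## III. Analytical Derivation of the Local Time Inequality

In this section we work in $\mathbb R^n$, $n\ge2$, and choose the time unit so that $2D=1$. Let $C$ be a compact set with more than one point, and let $h(\xi)=\max_{y\in C}\langle y,\xi\rangle$. With $\sigma$ the uniform probability measure on the unit sphere, set
$$
R(C)=\int h\,d\sigma,\qquad s(C)=n\int h(\xi)\,\xi\,d\sigma(\xi).
$$
Then $2R(C)$ is the mean width of $C$, and $s(C)$ is the Steiner point of its convex hull. Translating $C$ preserves $R(C)$ and translates $s(C)$. For a connected planar Lipschitz domain, $2\pi R(\overline\Omega)$ is the perimeter of the convex hull, so
$$
2\pi R(\overline\Omega)\le|\partial\Omega|. \tag{2}
$$

We say that $X$ is a *Brownian motion confined to $C$ with fuel $\ell$* if
$$
X_t=x+B_t+V_t\in C,\qquad |V_t-V_s|\le\ell_t-\ell_s\quad(s\le t). \tag{3}
$$
Here $B,V,\ell$ are continuous, start at zero, and are adapted to a filtration for which $B$ is a standard Brownian motion. Filtrations are given their usual augmentation. By (1), reflected Brownian motion is confined to $\overline\Omega$, and its local time is the fuel.

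Let $\ell^{R,r_0}$ be the local time of normally reflected Brownian motion in a ball of radius $R$, started at distance $r_0$ from the center. We give the space $\mathcal C[0,T]$ of continuous real functions the uniform norm. A set $\mathcal A\subset\mathcal C[0,T]$ is *decreasing* if $f\le g$ and $g\in\mathcal A$ imply $f\in\mathcal A$.

**Theorem 1.** *Let $X$ satisfy (3). Let $T>0$, $R\ge R(C)$ and $0\le r_0\le|x-s(C)|/n$.*

*(a) We have $r_0\le R$, and every closed, convex, decreasing set $\mathcal A\subset\mathcal C[0,T]$ satisfies*
$$
\mathbb P(\ell\in\mathcal A)\le\mathbb P(\ell^{R,r_0}\in\mathcal A). \tag{4}
$$
*In particular,*
$$
\mathbb P(\ell_T\le l)\le\mathbb P(\ell^{R,r_0}_T\le l)\qquad\text{for all }l\ge0. \tag{5}
$$

*(b) Unless $C$ is the closed ball of radius $R$ centered at $x$, inequality (5) with $r_0=0$ is strict for all sufficiently small $l\ge0$.*

The choice $r_0=0$ is always allowed. Besides (5), inequality (4) covers joint events $\{\ell_{t_1}\le l_1,\dots,\ell_{t_k}\le l_k\}$.

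We need three lemmas. The first supplies rotations whose average carries $C$ almost into the ball.

**Lemma 1.** *Suppose that $s(C)=0$, $x\in C$ and $\varepsilon>0$. There are finitely many orthogonal matrices $O_j$, and weights $w_j\ge0$ with sum one, such that*
$$
\Big|\sum_jw_jO_jx-\frac xn\Big|\le\varepsilon,\qquad \Big|\sum_jw_jO_jy_j\Big|\le R(C)+\varepsilon\quad\text{for all }y_j\in C. \tag{6}
$$

*Proof.* Write $x=|x|e$ with $|e|=1$. Let $dO$ be the Haar probability measure on the orthogonal group. Then $\pi(dO)=(1+\langle Oe,e\rangle)\,dO$ is also a probability measure. Since $Oe$ is uniform on the sphere under $dO$,
$$
\int Ox\,\pi(dO)=|x|\int\langle\eta,e\rangle\,\eta\,d\sigma(\eta)=\frac xn .
$$

Fix a unit vector $\xi$ and write $e=\langle e,\xi\rangle\xi+e'$ with $e'\perp\xi$. Then
$$
\langle Oe,e\rangle=\langle e,\xi\rangle\langle e,O^{\mathsf T}\xi\rangle+\langle e,O^{\mathsf T}e'\rangle .
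$$
The substitution $O\mapsto(2\xi\xi^{\mathsf T}-\mathrm{Id})O$ preserves $dO$ and $O^{\mathsf T}\xi$, and changes the sign of the last term. Therefore
$$
\int h(O^{\mathsf T}\xi)\,\pi(dO)=R(C)+\tfrac1n\langle e,\xi\rangle\langle e,s(C)\rangle=R(C).
$$

Partition the group into finitely many Borel sets of small diameter. Choose $O_j$ in the $j$th set and let $w_j$ be its $\pi$-measure. Since $h$ is Lipschitz, the resulting sums approximate both integrals within $\varepsilon$, uniformly in $\xi$. Finally, $\langle\sum_j w_jO_jy_j,\xi\rangle\le\sum_j w_jh(O_j^{\mathsf T}\xi)$, which gives (6). ∎

The second lemma converts probabilities into drifts and back. It is a standard consequence of Girsanov's theorem [15], [16]. We include the proof because the filtration in (3) need not be generated by $B$.

**Lemma 2.** *Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)_{t\le T}$.*

*(a) Let $E\in\mathcal F_T$ have probability $p>0$, and let $\mathbb Q=\mathbb P(\,\cdot\mid E)$. There is a progressively measurable $b$ such that $B-\int_0^\cdot b\,ds$ is an $(\mathcal F_t)$-Brownian motion under $\mathbb Q$, and*
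$$
\tfrac12\,\mathbb E_{\mathbb Q}\int_0^T|b|^2ds\le\log(1/p).
$$

*(b) Let $c$ be progressively measurable with $\mathbb E\int_0^T|c|^2ds<\infty$. If the path $B+\int_0^\cdot c\,ds$ lies almost surely in a Borel set $\mathcal E$, then*
$$
\mathbb P(B\in\mathcal E)\ge\exp\Big(-\tfrac12\,\mathbb E\int_0^T|c|^2ds\Big).
$$

*Proof.* (a) Let $M_t=\mathbb P(E\mid\mathcal F_t)/p$. This bounded martingale has a Kunita–Watanabe decomposition $M=M_0+\int H\cdot dB+M^\perp$, with $M^\perp$ orthogonal to $B$. Put $b=H/M_-$ on $\{M_->0\}$ and $b=0$ elsewhere. By Girsanov's theorem for absolutely continuous measures [21, Thm. III.3.11], $B-\int b\,ds$ is a $\mathbb Q$-local martingale. By Lévy's characterization it is a Brownian motion.

Apply Itô's formula to $\varphi(M)$, where $\varphi(u)=(u+\delta)\log(u+\delta)$ and $\delta>0$. The jump terms and the quadratic variation term of $M^\perp$ are nonnegative, by convexity. Also $\mathbb E\varphi(M_0)\ge\varphi(1)>0$. Hence
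$$
\frac12\,\mathbb E\int_0^T\frac{|H|^2}{M+\delta}\,ds\le\mathbb E\varphi(M_T).
$$
As $\delta\downarrow0$, the right side tends to $\log(1/p)$. The limit of the left side is at least $\frac12\mathbb E\int_0^T M|b|^2ds=\frac12\mathbb E_{\mathbb Q}\int_0^T|b|^2ds$.

(b) Let $G=\exp(-\int_0^Tc\cdot dB-\frac12\int_0^T|c|^2ds)$. Switch off $c$ when $\int_0^t|c|^2ds$ reaches $k$. Girsanov's theorem for this drift gives
$$
\mathbb P(B\in\mathcal E)\ge\mathbb E\Big[G\,\mathbf 1\Big\{\int_0^T|c|^2ds<k\Big\}\Big].
$$
Let $k\to\infty$ and use $\mathbb EG\ge\exp(\mathbb E\log G)$. ∎

The third lemma is deterministic. It will show that, in a ball, pushing only at the wall uses the least fuel.

**Lemma 3.** *Let $g$ be continuous and nonincreasing, and let $r,\rho$ be continuous paths. Suppose that $\Delta=r-\rho$ satisfies*
$$
\Delta_t=\Delta_0+\int_0^t\big(g(r_s)-g(\rho_s)\big)\,ds-\Lambda_t+q_t .
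$$
*Assume that $\Lambda,q,\psi$ are continuous and vanish at zero, that $\Lambda$ and $\psi$ are nondecreasing, and that $q$ has bounded variation with $dq\le d\psi$. If $\Lambda$ grows only on $\{\Delta\ge0\}$, then $\Lambda_t\le\Delta_0^++\psi_t$.*

*Proof.* The path $\Delta$ is continuous and of bounded variation. Approximate $u\mapsto u^+$ uniformly by $C^1$ functions whose derivatives decrease to $\mathbf 1_{[0,\infty)}$. The chain rule gives
$$
0\le\Delta_t^+=\Delta_0^++\int_0^t\mathbf 1_{\{\Delta_s\ge0\}}\,d\Delta_s .
$$
On $\{\Delta\ge0\}$ we have $g(r)\le g(\rho)$, so the integral is at most $\psi_t-\Lambda_t$. ∎

*Proof of Theorem 1(a).* Translate so that $s(C)=0$. Taking all $y_j=x$ in (6) and letting $\varepsilon\downarrow0$ shows that $r_0\le R$. We may assume that $p=\mathbb P(\ell\in\mathcal A)>0$. Fix $\varepsilon>0$, and take $O_j,w_j$ from Lemma 1.

*Step 1: Conditioning.* Apply Lemma 2(a) with $E=\{\ell\in\mathcal A\}$. Put $U=\int_0^\cdot b\,ds$, $\widetilde B=B-U$ and $\Xi=(U,V,\ell)$. Under $\mathbb Q$, the process $\widetilde B$ is a Brownian motion, the fuel bound in (3) still holds, and
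$$
x+\widetilde B_t+U_t+V_t\in C,\qquad\ell\in\mathcal A,\qquad\tfrac12\,\mathbb E_{\mathbb Q}\int_0^T|\dot U|^2ds\le\log(1/p). \tag{7}
$$
All these properties depend only on the law of $(\widetilde B,\Xi)$.

*Step 2: Rotated copies with a common noise.* We use the construction of Yamada and Watanabe [22], which does not require pathwise uniqueness. Let $\mathsf K(\omega,\cdot)$ be a regular conditional law of $\Xi$ given $\widetilde B=\omega$, under $\mathbb Q$. On a new probability space, take a Brownian motion $W$. Conditionally on $W$, take independent triples $\Xi^j=(U^j,V^j,\ell^j)$ with laws $\mathsf K(O_j^{\mathsf T}W,\cdot)$. Each pair $(O_j^{\mathsf T}W,\Xi^j)$ has the $\mathbb Q$-law of $(\widetilde B,\Xi)$.

We check that $W$ is a Brownian motion for the filtration generated by $W$ and all the $\Xi^j$. The increments of $\widetilde B$ after $t$ are independent of $(\widetilde B,\Xi)|_{[0,t]}$. Thus, if $f_j$ is a bounded function of a path up to time $t$, then $\mathsf Kf_j(\omega)$ almost surely depends only on $\omega|_{[0,t]}$. Let $f_0$ be a bounded function of $W|_{[0,t]}$, and let $F$ be a bounded function of the increments of $W$ after $t$. Then
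$$
\mathbb E\Big[Ff_0\prod_jf_j(\Xi^j)\Big]=\mathbb E\Big[Ff_0\prod_j\mathsf Kf_j(O_j^{\mathsf T}W)\Big]=\mathbb E[F]\;\mathbb E\Big[f_0\prod_jf_j(\Xi^j)\Big].
$$
This is the required independence. Left difference quotients give progressively measurable versions of the derivatives $\dot U^j$.

*Step 3: Averaging.* The processes $X^j=x+O_j^{\mathsf T}W+U^j+V^j$ stay in $C$. Define
$$
Y=\sum_jw_jO_jX^j,\quad \bar b=\sum_jw_jO_j\dot U^j,\quad \bar V=\sum_jw_jO_jV^j,\quad\bar\ell=\sum_jw_j\ell^j .
$$
The noise terms add up to $W$, so
$$
Y_t=Y_0+W_t+\int_0^t\bar b\,ds+\bar V_t,\qquad|\bar V_t-\bar V_s|\le\bar\ell_t-\bar\ell_s .
$$
By (6), (7), and the convexity of $\mathcal A$ and of $|\cdot|^2$,
$$
|Y_t|\le R+\varepsilon,\qquad|Y_0|\ge r_0-\varepsilon,\qquad\bar\ell\in\mathcal A,\qquad\tfrac12\,\mathbb E\int_0^T|\bar b|^2ds\le\log(1/p). \tag{8}
$$

*Step 4: The radial part.* For an integer $m\ge1$, let
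$$
g_m(r)=\frac{n-1}{2\max(r,1/m)},\qquad r\in\mathbb R .
$$
This function is bounded, nonincreasing and Lipschitz. Denote its Lipschitz constant by $c_m$. Put $\hat Y=Y/|Y|$, with $\hat Y=0$ when $Y=0$.

Apply Itô's formula to $F_\delta(Y)$, where $F_\delta(y)=(|y|^2+\delta)^{1/2}$. As $\delta\downarrow0$, the gradient $\nabla F_\delta(Y)$ converges boundedly to $\hat Y$, so the first-order integrals converge uniformly in probability. The second-order term satisfies
$$
\tfrac12\nabla^2F_\delta\ge\frac{n-1}{2F_\delta}\ge g_m(F_\delta),
$$
where $\nabla^2$ is the Laplacian. In the limit we obtain
$$
|Y_t|=|Y_0|+\omega_t+S_t+\int_0^t\hat Y\cdot d\bar V,\qquad\omega_t=\int_0^t\hat Y\cdot dW+\int_0^t\hat Y\cdot\bar b\,ds. \tag{9}
$$
Here $S$ is continuous and nondecreasing, $S_0=0$, and $dS\ge g_m(|Y|)\,dt$ for every $m$. Since $S_T<\infty$ and $g_m(0)\to\infty$, the process $Y$ spends zero time at the origin. Hence $\int\hat Y\cdot dW$ is a one-dimensional Brownian motion.

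*Step 5: Comparison with reflection at the wall.* For a continuous path $\omega$ with $\omega_0=0$, consider
$$
r_t=r_0+\omega_t+\int_0^tg_m(r_s)\,ds-\Lambda^m_t\le R, \tag{10}
$$
where $\Lambda^m$ is continuous and nondecreasing, starts at zero, and grows only when $r=R$. The Skorokhod map $y\mapsto y-\max_{s\le\cdot}(y_s-R)^+$ is Lipschitz. Picard iteration and Gronwall's inequality therefore give a unique solution, and $\Lambda^m(\omega)$ is continuous in $\omega$.

Drive (10) with the path $\omega$ from (9). We apply Lemma 3 with $g=g_m$, $\rho=|Y|-\varepsilon$ and
$$
q_t=\int_0^tg_m(\rho_s)\,ds-S_t-\int_0^t\hat Y\cdot d\bar V .
$$
We have $dq\le\varepsilon c_m\,dt+d\bar\ell$. By (8), $\Delta_0\le2\varepsilon$, and $\Delta\ge0$ whenever $r=R$. It follows that
$$
\Lambda^m(\omega)-\eta\le\bar\ell\quad\text{on }[0,T],\qquad\text{where }\eta=\varepsilon(2+c_mT).
$$
Since $\bar\ell\in\mathcal A$ and $\mathcal A$ is decreasing, $\Lambda^m(\omega)-\eta\in\mathcal A$ almost surely.

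Let $\gamma$ be a one-dimensional Brownian motion. Lemma 2(b), with $c=\hat Y\cdot\bar b$, and (8) give $\mathbb P(\Lambda^m(\gamma)-\eta\in\mathcal A)\ge p$. Let $\varepsilon\downarrow0$ with $m$ fixed. Because $\mathcal A$ is closed and decreasing, these events decrease to $\{\Lambda^m(\gamma)\in\mathcal A\}$. Thus
$$
\mathbb P(\Lambda^m(\gamma)\in\mathcal A)\ge p\qquad\text{for every }m. \tag{11}
$$

*Step 6: Removing the truncation.* The radial part $r^*$ of reflected Brownian motion in the ball satisfies
$$
r^*_t=r_0+\gamma_t+\int_0^t\frac{n-1}{2r^*_s}\,ds-\ell^{R,r_0}_t
$$
for a Brownian motion $\gamma$. As $n\ge2$, this equation and the finiteness of its integral also hold when $r_0=0$. Set
$$
e^m_t=\int_0^t\Big(\frac{n-1}{2r^*_s}-g_m(r^*_s)\Big)ds .
$$
This is nondecreasing in $t$, and $e^m_T\downarrow0$ almost surely as $m\to\infty$.

Apply Lemma 3 with $r^*$ as the first path, the solution of (10) driven by $\gamma$ as the second path, $\Lambda=\ell^{R,r_0}$, and $q=\psi=e^m+\Lambda^m(\gamma)$. We obtain $\ell^{R,r_0}-e^m_T\le\Lambda^m(\gamma)$. By (11), $\mathbb P(\ell^{R,r_0}-e^m_T\in\mathcal A)\ge p$. These events decrease to $\{\ell^{R,r_0}\in\mathcal A\}$, which proves (4). The choice $\mathcal A=\{f:f(T)\le l\}$ gives (5). ∎

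*Proof of Theorem 1(b).* By right-continuity in $l$, it suffices to prove strictness at $l=0$. We have
$$
\mathbb P(\ell_T=0)\le\mathbb P(x+B_t\in C\text{ for all }t\le T),\qquad\mathbb P(\ell^{R,0}_T=0)=\mathbb P\Big(\max_{t\le T}|B_t|\le R\Big).
$$

Suppose first that $C$ is not a ball of radius $R$. Let $R_V$ be the radius of a ball with the volume of $C$. Urysohn's inequality states that the volume radius of a convex body is at most half its mean width, with equality only for balls [17]. Apply it to the convex hull of $C$. Since a closed subset of full measure in a closed ball is the whole ball, we get $R_V<R$.

By the Brascamp–Lieb–Luttinger inequality [4], the probability that $B$ lies in a set at finitely many given positive times does not decrease when the set is replaced by the centered ball of equal volume. Refining the times gives
$$
\mathbb P(\ell_T=0)\le\mathbb P\Big(\max_{t\le T}|B_t|\le R_V\Big)<\mathbb P\Big(\max_{t\le T}|B_t|\le R\Big).
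$$

Now let $C$ be the ball of radius $R$ about $0$, and let $x\ne0$. Write $\tau_y$ for the exit time from $C$ of a Brownian motion started at $y$. By the strong Markov property and rotational symmetry, $\tau_0$ has the law of $\tau'+\tau_x$, where $\tau'$ is an independent hitting time of radius $|x|$ from the origin. Hence
$$
\mathbb P(\tau_0\ge T)\ge\mathbb P(\tau_x\ge T)+\mathbb P(\tau'\ge T)\,\mathbb P(\tau_x<T)>\mathbb P(\tau_x\ge T).\qquad∎
$$

## IV. Bounding the CIR and the Clean-up Time

We return to the cleft and to physical units. Fix $R_S\ge R(\overline\Omega)$. By (2), we may take the cylinder with the same perimeter, $2\pi R_S=|\partial\Omega|$, which has the same area of glial membrane. The cleft and the cylinder share $L$, $D$, all rate constants and the law of $\Theta$.

**Theorem 2.** *Assume (I)–(V). For every $x\in\overline\Omega$, $t\ge0$ and $0\le r_0\le|x-s(\overline\Omega)|/2$,*
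$$
\mathrm{CIR}_{\Omega,x}(t)\le\mathrm{CIR}_{R_S,r_0}(t). \tag{12}
$$
*For any deterministic release times and sites, the cleft can be coupled with the cylinder with central release so that, at all times, every molecule that is present (or bound) in the cleft is present (or bound) in the cylinder.*

*If $\Theta$ is exponential and $k_G,k_F>0$, then equality in (12) with $r_0=0$ at a single time $t>0$ forces $\Omega$ to be the disc of radius $R_S$ centered at $x$.*

*Proof.* Since $\ell$ is continuous and nondecreasing, $\{\zeta\ge a\}=\{\ell_a\le\Theta\}$. Integrating (5) against the law of $\Theta$ gives
$$
\mathbb P(\zeta\ge a)\le\mathbb P(\zeta_{\rm cyl}\ge a)\qquad(a\ge0), \tag{13}
$$
where $\zeta_{\rm cyl}$ is the glial uptake time in the cylinder. The quantile coupling therefore gives $\zeta\le\zeta_{\rm cyl}$.

The axial path, the binding and dwell times, and $\zeta'$ are independent of the glial uptake time, and their joint law does not depend on the cross-section. Use the same copy of them in both channels. The two molecules then have the same binding history until removal, and the one in the cleft is removed no later. This proves (12). Repeating the construction independently for each molecule proves the coupling statement.

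Let $E_t$ be the event that the molecule is bound at time $t$, ignoring removal, and that $a(t)\le\zeta'$. Then
$$
\mathrm{CIR}_{\Omega,x}(t)=\mathbb E\Big[\mathbf 1_{E_t}\,\mathbb P(\zeta\ge a)\big|_{a=a(t)}\Big].
$$
For $t>0$ and $k_F>0$, the event $E_t$ has positive probability, and $a(t)>0$ on it. An exponential threshold has positive probability of lying in every interval $(0,\delta)$. So, unless $\Omega$ is the stated disc, Theorem 1(b) makes (13) strict for every $a>0$. Then (12) is strict. ∎

Theorem 2 bounds every ISI coefficient by its cylindrical value, for any symbol duration.

We next consider the clean-up time. Let $\Theta$ be exponential, and let $k_F,k_B,k_G>0$ and $k_R,k_D\ge0$. Let $\alpha_1$ be the smallest positive root of
$$
\alpha J_1(\alpha)=\frac{R_Sk_G}{D}J_0(\alpha).
$$
It lies below the first zero of $J_0$. Put $\kappa=k_D+D\alpha_1^2/R_S^2$, and let $f_\lambda$ solve
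$$
Df_\lambda''=(\kappa-\lambda)f_\lambda,\qquad f_\lambda(0)=1,\qquad Df_\lambda'(0)=k_R .
$$
The decay rate $\lambda_{\rm decay}$ of the cylinder is the smallest positive root of
$$
(k_B-\lambda)\,Df_\lambda'(L)-k_F\lambda\,f_\lambda(L)=0. \tag{14}
$$
With $\lambda=\kappa+D\phi^2/L^2$, this is the characteristic equation of [2], for both real and imaginary $\phi$.

**Theorem 3.** *Under these assumptions, release $N$ molecules at time zero from arbitrary sites on the pre-synapse, and allow any saturation rule (VI). The time $T_N$ at which the last molecule is removed satisfies*
$$
\mathbb P(T_N>t)\le\frac{N}{J_0(\alpha_1)}\,e^{-\lambda_{\rm decay}t}\qquad\text{for all }t\ge0. \tag{15}
$$
*The exponent is sharp. In the cylinder with central release and no saturation, $T_N-\lambda_{\rm decay}^{-1}\log N$ is bounded in probability as $N\to\infty$.*

*Proof.* The lifetime of a molecule is $\min(\zeta,\zeta')$ plus the dwell times that begin before this free time. Refusing or shortening bindings cannot increase it. By Theorem 2 and a union bound, it suffices to treat one molecule in the unsaturated cylinder with central release.

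We first locate the root. Let $\lambda_0$ be the smallest $\lambda>0$ with $f_\lambda'(L)=0$. We claim that $f_\lambda$ is nondecreasing on $[0,L]$ for $0\le\lambda\le\lambda_0$.

- For $\lambda\le\kappa$, this follows from convexity and $f_\lambda'(0)\ge0$. If $k_R=0$, then $\lambda_0=\kappa$ and the claim is proved.
- If $k_R>0$ and $\lambda>\kappa$, then $f_\lambda(z)=\cos(\phi z/L+c)/\cos c$ with $c=-\arctan(k_RL/(D\phi))$. As $\phi$ increases from zero, $\phi+c$ increases from $-\pi/2$, and it reaches zero at $\lambda_0$. Until then, the argument of the cosine stays in $(-\pi/2,0]$.

The left side of (14) is positive at $\lambda=0$ and negative at $\lambda=\min(k_B,\lambda_0)$. So, for $\lambda=\lambda_{\rm decay}$, we have $\lambda<k_B$ and $f_\lambda\ge1$.

Define a function $\Phi$ of the molecule's state, with $r$ the distance from the axis:
$$
\Phi_{\rm free}=J_0\Big(\frac{\alpha_1r}{R_S}\Big)f_\lambda(z),\qquad\Phi_{\rm bound}=\frac{k_B}{k_B-\lambda}J_0\Big(\frac{\alpha_1r}{R_S}\Big)f_\lambda(L),\qquad\Phi_{\rm removed}=0 .
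$$
It satisfies
$$
D\nabla^2\Phi_{\rm free}-k_D\Phi_{\rm free}=-\lambda\Phi_{\rm free},\qquad k_B\big(\Phi_{\rm free}|_{z=L}-\Phi_{\rm bound}\big)=-\lambda\Phi_{\rm bound}.
$$
In Itô's formula, after compensating the jumps, the coefficients of $d\ell$, $d\ell^{\rm pre}$ and $d\ell^{\rm post}$ are respectively
$$
-\partial_r\Phi_{\rm free}-\frac{k_G}D\Phi_{\rm free},\qquad\partial_z\Phi_{\rm free}-\frac{k_R}D\Phi_{\rm free},\qquad-\partial_z\Phi_{\rm free}+\frac{k_F}D(\Phi_{\rm bound}-\Phi_{\rm free}).
$$
They vanish on the corresponding walls, by the definitions of $\alpha_1$ and $f_\lambda$ and by (14). As $\Phi$ is bounded, $e^{\lambda t}\Phi$ evaluated along the molecule's path is a martingale, with initial value one. Before removal, $\Phi\ge J_0(\alpha_1)$. Therefore
$$
\frac{e^{-\lambda t}}{\max\Phi}\le\mathbb P(T_1>t)\le\frac{e^{-\lambda t}}{J_0(\alpha_1)} .
$$
The upper bound gives (15). For independent molecules in the cylinder, the lower bound gives $\mathbb P(T_N\le t)\le\exp(-Ne^{-\lambda t}/\max\Phi)$. Together with (15), this proves the last statement. ∎

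## V. Results

We first evaluate (15) for the default parameters of [2]:

| Parameter | Value | Parameter | Value |
|---|---|---|---|
| $D$ | 330 µm²/s | $k_R$ | 1.3 µm/s |
| $L$ | 20 nm | $k_G$ | 26 µm/s |
| $R_S$ | 150 nm | $k_D$ | 0.5 ms⁻¹ |
| $k_F$ | 15 µm/s | $k_B$ | 8.5 ms⁻¹ |

The characteristic equations give $J_0(\alpha_1)\approx0.994$ and $\lambda_{\rm decay}\approx0.83\ \mathrm{ms}^{-1}$. Hence every prismatic cleft with these rates, this height and perimeter at most 942 nm clears $N=3000$ molecules within 15.3 ms, with probability at least 0.99. This holds for all release sites and saturation rules. For comparison, the square prism of perimeter $2\pi R_S$ has a decay rate of about $0.91\ \mathrm{ms}^{-1}$.

Theorem 1 also compares Robin heat equations in every dimension $n\ge2$. For a bounded Lipschitz domain, $u_\Omega(x,t)=\mathbb E_xe^{-\beta\ell_t}$ is the Feynman–Kac solution of $\partial_tu=D\nabla^2u$ with $\partial_\nu u+\beta u=0$ and $u(\cdot,0)=1$. Let $u_{\rm ball}$ be the solution for the centered ball of the same mean width. Integrating (5) gives, for all $x$ and $t$,
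$$
u_\Omega(x,t)\le u_{\rm ball}(0,t)\quad(\beta>0),\qquad u_\Omega(x,t)\ge u_{\rm ball}(0,t)\quad(\beta<0).
$$
Both signs of the Robin parameter thus follow from one inequality.

Finally, we show that the area cannot replace the mean width in (5). The mechanism is the one that Freitas and Krejčiřík [12] found for Robin eigenvalues of annuli.

**Proposition 1.** *Let $\Omega=\{y\in\mathbb R^2:R_1<|y|<R\}$ with $0<R_1<R$, and let $0<R'<R$. For all sufficiently large $T$ and every starting point, there is an $l\ge0$ such that normally reflected Brownian motion in $\Omega$ satisfies*
$$
\mathbb P(\ell_T\le l)>\mathbb P(\ell_T^{R',0}\le l).
$$

*Proof.* Take $2D=1$. Let $\bar r=(R_1+R)/2$, fix $\theta\in(\frac1{2R},\frac1{2R'})$, and put $\alpha=\mu-\theta$ for a large $\mu$. With the modified Bessel functions $I_0$ and $K_0$, the positive radial function
$$
F(r)=\frac{I_0(\mu r)}{I_0(\mu\bar r)}+\frac{K_0(\mu r)}{K_0(\mu\bar r)}
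$$
satisfies $\nabla^2F=\mu^2F$. As $\mu\to\infty$, the first term dominates exponentially on the outer circle, and the second on the inner circle. We also have
$$
\frac{I_1(y)}{I_0(y)}=1-\frac1{2y}+O(y^{-2}),\qquad\frac{K_1(y)}{K_0(y)}=1+\frac1{2y}+O(y^{-2}).
$$
So $\partial_\nu F/F$ equals $\mu-\frac1{2R}+O(\mu^{-1})$ on the outer circle and $\mu+\frac1{2R_1}+O(\mu^{-1})$ on the inner one. Fix $\mu$ so large that $\alpha>0$, $\partial_\nu F\ge\alpha F$ on both circles, and $\mu I_1(\mu R')/I_0(\mu R')<\alpha$.

By Itô's formula, $F(|X_t|)\,e^{\alpha\ell_t-\mu^2t/2}$ is a positive supermartingale. Hence $\mathbb Ee^{\alpha\ell_T}\le c_1e^{\mu^2T/2}$, where $c_1$ does not depend on $T$ or the starting point.

By continuity, some $\mu'>\mu$ satisfies $\mu'I_1(\mu'R')/I_0(\mu'R')=\alpha$. For reflected Brownian motion $X'$ in the disc of radius $R'$, started at the center, the process
$$
I_0(\mu'|X'_t|)\,e^{\alpha\ell^{R',0}_t-\mu'^2t/2}
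$$
is a stochastic exponential with bounded integrand, and so a martingale. It follows that $\mathbb Ee^{\alpha\ell^{R',0}_T}\ge e^{\mu'^2T/2}/I_0(\mu'R')$.

For large $T$ we therefore have $\mathbb Ee^{\alpha\ell_T}<\mathbb Ee^{\alpha\ell_T^{R',0}}$. This would be impossible if $\mathbb P(\ell_T\le l)\le\mathbb P(\ell_T^{R',0}\le l)$ held for all $l$. ∎

These annuli have $R(\overline\Omega)=R$, so the radius in Theorem 1 is optimal for each of them. Annuli of any fixed area can have arbitrarily large $R$. No disc determined by the area alone can therefore serve in (5).

## VI. Conclusion and Outlook

We have shown that, at fixed mean width, the ball started at its center has the stochastically smallest boundary local time at every time. As a consequence, the cylindrical channel of [2] is the worst case for clean-up and ISI among homogeneous prismatic clefts with the same height and glial area. Its CIR bounds theirs at all times, and its decay rate gives a finite-time guarantee that survives receptor saturation.

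Three questions are not settled here. First, Proposition 1 concerns the whole distribution of $\ell_T$, and it leaves open whether the cylinder of equal *area* bounds the CIR at every time when $\Theta$ is exponential. Second, we do not know whether (4) holds for decreasing sets that are not convex, which would give a coupling of the entire local time paths. Third, Theorem 2 uses the independence of the lateral and axial motions, so clefts with curved membranes or tilted glial walls need a further argument.

## References

[1] S. Lotter, A. Ahmadzadeh, and R. Schober, "Synaptic channel modeling for DMC: Neurotransmitter uptake and spillover in the tripartite synapse," *IEEE Trans. Commun.*, vol. 69, pp. 1462–1479, 2021.

[2] E. Oncu *et al.*, "Analytical investigation of long-time diffusion dynamics in a synaptic channel with glial cells," arXiv:2109.06029, 2021.

[3] D. S. Grebenkov, "Paradigm shift in diffusion-mediated surface phenomena," *Phys. Rev. Lett.*, vol. 125, 078102, 2020.

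[4] H. J. Brascamp, E. H. Lieb, and J. M. Luttinger, "A general rearrangement inequality for multiple integrals," *J. Funct. Anal.*, vol. 17, pp. 227–237, 1974.

[5] M.-H. Bossel, "Membranes élastiquement liées inhomogènes ou sur une surface: une nouvelle extension du théorème isopérimétrique de Rayleigh–Faber–Krahn," *Z. Angew. Math. Phys.*, vol. 39, pp. 733–742, 1988.

[6] D. Daners, "A Faber–Krahn inequality for Robin problems in any space dimension," *Math. Ann.*, vol. 335, pp. 767–785, 2006.

[7] A. Alvino, C. Nitsch, and C. Trombetti, "A Talenti comparison result for solutions to elliptic problems with Robin boundary conditions," *Comm. Pure Appl. Math.*, vol. 76, pp. 585–603, 2023.

[8] W. Tang and K. Wang, "Talenti comparison for the Robin problem in high dimensions," arXiv:2612.20923, 2026.

[9] Q. Li, X. Wang, and H. Yang, "Pointwise and $L^1$ Talenti comparisons for Robin problems in higher dimensions," arXiv:2612.17826, 2026.

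[10] P. R. S. Antunes, P. Freitas, and D. Krejčiřík, "Bounds and extremal domains for Robin eigenvalues with negative boundary parameter," *Adv. Calc. Var.*, vol. 10, pp. 357–379, 2017.

[11] D. Bucur *et al.*, "Isoperimetric inequalities for the first Robin eigenvalue with negative boundary parameter," arXiv:2612.34539, 2026.

[12] P. Freitas and D. Krejčiřík, "The first Robin eigenvalue with negative boundary parameter," *Adv. Math.*, vol. 280, pp. 322–339, 2015.

[13] V. E. Beneš, L. A. Shepp, and H. S. Witsenhausen, "Some solvable stochastic control problems," *Stochastics*, vol. 4, pp. 39–83, 1980.

[14] C. Borell, "Diffusion equations and geometric inequalities," *Potential Anal.*, vol. 12, pp. 49–71, 2000.

[15] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, pp. 885–899, 2013.

[16] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences, vol. 69. Springer, 1985, pp. 156–163.

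[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[18] P. Salani, "Combination and mean width rearrangements of solutions to elliptic equations in convex sets," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 32, pp. 763–783, 2015.

[19] R. F. Bass and P. Hsu, "The semimartingale structure of reflecting Brownian motion," *Proc. Amer. Math. Soc.*, vol. 108, pp. 1007–1010, 1990.

[20] M. Fukushima and M. Tomisaki, "Construction and decomposition of reflecting diffusions on Lipschitz domains with Hölder cusps," *Probab. Theory Related Fields*, vol. 106, pp. 521–557, 1996.

[21] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[22] T. Yamada and S. Watanabe, "On the uniqueness of solutions of stochastic differential equations," *J. Math. Kyoto Univ.*, vol. 11, pp. 155–167, 1971.
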